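\documentclass[preprint,aps]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator*{\avg}{avg}
\begin{document}

\title{Sparse Threshold Networks in Space:\\ Dimension and First Order Phase Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a sparse random network of excitatory threshold neurons on $\mathbb{Z}^d$, with symmetric synapses and random sequential updating. Each site carries $n$ neurons, synapses join only equal or adjacent sites, and the mean degree is bounded. For $d\ge3$, at any threshold and any positive temperature, we prove that if the cavity theory jumps over an interval of activities as the connectivity grows, then so does the infinite network, up to arbitrarily small margins, for every sufficiently large finite $n$. We show that the cavity theory has such a jump for every threshold $\theta>1$ at low temperature, and at temperature $\tau\theta$, for any fixed $0<\tau<1$, once $\theta$ is large. For $d=1,2$ the activity is a continuous function of the connectivity.
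\end{abstract}

\maketitle

How many synapses does a randomly wired network need in order to stay active? Barab\'asi \cite{Bar} argued, from a mean field calculation and from simulations, that activity appears through a first order phase transition. He attributed the jump to the topology of the network, and proposed it as the reason why such models lack sustained activity at low levels. In his network any two neurons can be connected. If the synapses have a finite range, the network has a new option: it can break into active and inactive domains. A domain of diameter $L$ gains of order $L^{d/2}$ from fluctuations of the wiring and pays $L^{d-1}$ for its surface, so the jump should survive only for $d\ge3$ \cite{IM}.

Rounding in $d\le2$ is understood in great generality \cite{AW}. For $d\ge3$, the published proofs of coexistence known to us treat weak disorder and use a symmetry that exchanges the phases \cite{BK,DZ,recent}. Without disorder, Lebowitz, Mazel and Presutti \cite{LMP} proved for a fluid that a mean field jump persists at large finite range. This is much stronger than convergence to mean field theory in the limit of infinite range \cite{LP}, which holds even in $d=1$. These results do not cover the sparse network. Its phases are not related by a symmetry, the degree of a neuron has fluctuations of order one, and the phases are not perturbations of explicit states.

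Here we prove that in $d\ge3$ a gap in the activities allowed by the cavity theory persists at large finite range, {\it at whatever temperature it occurs}. The proof uses no contours, no expansion, and no estimate of a surface tension. Its main step is to sort three translated copies of a domain pattern, neuron by neuron. Sorting does not raise the free energy, but it concentrates the domain walls. Cheap large domains would therefore yield cheap small ones, and those can be excluded.

Place a {\it module} of $n$ neurons at each site of $\mathbb{Z}^d$. Two distinct neurons form an {\it eligible pair} if their modules are equal or nearest neighbors. Each eligible pair is joined by a synapse, $J_{ij}=J_{ji}=1$, independently with probability
\[
\rho=\frac{c}{(2d+1)n}\in(0,1).
\]
A neuron thus has about $c$ synapses, however large $n$ is. Neurons are updated one at a time, at random, by the rule of Ref.~\cite{Bar}: $s_i$ becomes $1$ with probability $[1+\tanh(h_i/T)]/2$, where $h_i=\sum_jJ_{ij}s_j-\theta$, and $0$ otherwise. On a finite graph the steady state is
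\begin{equation}
\mu(s)=\frac{e^{\beta W(s)}}{Z},\qquad W(s)=\sum_{i<j}J_{ij}s_is_j-\theta\sum_is_i,\qquad\beta=\frac2T .
\end{equation}
Since $W(s\vee s')+W(s\wedge s')\ge W(s)+W(s')$, the FKG and Holley inequalities apply. The steady states of growing boxes surrounded by inactive, or by active, neurons therefore converge monotonically to limits $\mu^-$ and $\mu^+$. Let $x^\pm(c)$ be the probability that a given neuron is active in $\mu^\pm$, averaged over the wiring.

{\it Mean field theory---} The calculation in Ref.~\cite{Bar} redraws the wiring at every step and gives all neurons the same firing probability. The cavity method \cite{MM} drops both simplifications. Put $w=e^\beta-1$. A law $\pi$ on $(0,1)$ is a {\it cavity solution} if the variable $q$ defined by
\begin{equation}
\frac{q}{1-q}=e^{-\beta\theta}\prod_{i=1}^{k}(1+wq_i)
\label{cav}
\end{equation}
has law $\pi$ when $k$ is Poisson with mean $c$, the $q_i$ have law $\pi$, and all are independent. Its activity is $\E q$, and its free energy, in units of $1/\beta$, is
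\begin{equation}
\cF_c(\pi)=\frac c2\,\E\log(1+wq_1q_2)-\E\log\Big[1+e^{-\beta\theta}\prod_{i=1}^k(1+wq_i)\Big].
\end{equation}
Let $\cA(c)$ be the set of activities of the cavity solutions with least free energy. We will see that it is nonempty. Given $0<a<b<1$ and $0<c_1<c_2$, we say that the cavity theory {\it jumps over} $(a,b)$ if
\begin{equation}
\cA(c_1)\subset[0,a],\qquad\cA(c_2)\subset[b,1],\qquad\cA(c)\cap(a,b)=\emptyset\quad(c_1\le c\le c_2).
\label{gap}
\end{equation}

{\it Phase transition---} Our result is the following.

{\bf Theorem.} {\it Let $\theta\in\mathbb{R}$ and $T>0$.

(a) Let $d\ge3$, assume (\ref{gap}), and let $0<\epsilon<(b-a)/2$. For every sufficiently large $n$ there is $c_*\in(c_1,c_2)$ such that
\[
x^-(c_*)\le a+\epsilon,\qquad x^+(c_*)\ge b-\epsilon .
\]
Moreover $x^\pm(c)\le a+\epsilon$ for $c<c_*$, and $x^\pm(c)\ge b-\epsilon$ for $c>c_*$.

(b) Let $d=1$ or $2$. For every $n$, the functions $x^-$ and $x^+$ coincide and are continuous.

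(c) For each $\theta>1$ and all small $T$, condition (\ref{gap}) holds with $a=O(T)$ and with $b,c_1,c_2$ depending only on $\theta$. For each $0<\tau<1$ it also holds at $T=\tau\theta$ for all large $\theta$. In that case $a$ and $b$ can be taken arbitrarily close to $(1\mp m)/2$, where $m=\tanh(m/\tau)>0$.}

In particular, for the threshold $\theta=2$ of Ref.~\cite{Bar}, at low temperature and large $n$, the transition is of first order if and only if $d\ge3$. Part (b) is an instance of the Aizenman--Wehr phenomenon, and we include a short proof. The main result is (a). We first describe single modules as $n\to\infty$, with no rate of convergence. We then fix $n$ and carry this information to all length scales.

{\it Cost of a state---} We work on a torus of side $M\ge4$, a power of two, with $N=nM^d$ neurons and random graph $G$. We write $H$ for entropy, $I$ for mutual information and $\KL$ for relative entropy. For $x\in[0,1]$, $H(x)$ is the entropy of a bit with mean $x$. Constants $C$ depend only on $d,\theta,T$ and an upper bound for $c$.

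A {\it state} is a random configuration $s$ defined jointly with $G$. If $\nu$ is its law given $G$, its {\it cost} is
\begin{equation}
\Phi=N^{-1}\E\,\KL(\nu\|\mu),\qquad\KL(\nu\|\mu)=\log Z-H(\nu)-\beta\nu(W).
\label{cost}
\end{equation}
For a nonempty set $\omega$ of configurations, chosen without reference to $G$, the cost of $\mu(\cdot|\omega)$ is $\Psi(\omega)=-N^{-1}\E\log\mu(\omega)$.

If $f(G)$ changes by at most $C$ when one synapse is changed, then
\begin{equation}
\log\E e^{\lambda(f-\E f)}\le C\lambda^2N\qquad(|\lambda|\le1).
\label{conc}
\end{equation}
To see this, expose the eligible pairs one at a time; each contributes at most $C\rho\lambda^2$. Now divide the configurations into $K\ge2$ nonempty classes that do not depend on $G$, and let $\omega(s)$ be the class of $s$. We have $-\E\log\mu(\omega(s))\le N\Phi+\log K$. By (\ref{conc}), the largest deviation of the $K$ variables $\log\mu(\omega)$ from their means has expectation at most $C\sqrt{N\log K}$. Hence
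\begin{equation}
\E\,\Psi(\omega(s))\le\Phi+C\sqrt{(\log K)/N}.
\label{class}
\end{equation}

{\it Steady state of a module---} Let $x_z$ be the fraction of active neurons in module $z$. Let $y(z)=(y_k(z))_{k\ge0}$, where $ny_k(z)$ is the number of inactive neurons of degree $k$ in $z$. The next statement says that in any state of small cost, most modules look like a cavity solution and agree with their neighbors. The usual justification of the cavity method for ferromagnets \cite{DM} needs Ising fields of one sign, which we do not have.

{\bf Proposition.} {\it Let $d\ge1$ and $c_0>0$. There are a nonempty compact set $S_0\subset\cA(c_0)$ and a continuous map $\bar y:S_0\to\ell^1$, with $\sum_k\bar y_k(\alpha)=1-\alpha$, such that:

(a) If $\bar y(\alpha_1)+\bar y(\alpha_2)=\bar y(\alpha_3)+\bar y(\alpha_4)$, then $\{\alpha_1,\alpha_2\}=\{\alpha_3,\alpha_4\}$.

(b) If $n\to\infty$, $c\to c_0$ and $\Phi\to0$, with $M$ arbitrary, then $\avg_z\E\delta_z\to0$, where
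\[
\delta_z=\min_{\alpha\in S_0}\|y(z)-\bar y(\alpha)\|_1+\sum_{z'\sim z}|x_z-x_{z'}| .
\]

(c) The least free energy satisfies $-\min\cF_{c_0}\ge H(x)+\beta(c_0x^2/2-\theta x)$ for all $x\in[0,1]$.}

The proof has five steps. Asymptotic statements refer to the limit in (b) and hold in probability; we pass to subsequences when needed. The neighborhoods of finitely many given neurons converge to independent Poisson($c_0$) Galton--Watson trees $(\cT,o)$, and the sizes of balls of fixed radius have bounded moments. In particular, the module average of a bounded local function of $G$ converges to its mean on $\cT$.

(i) {\it The Bethe functional.} Let $\psi(x,y)$ be the maximum of $\beta\E XY-I(X;Y)$ over pairs of bits with means $x,y$. For $m\in[0,1]^N$ put
\[
B_G(m)=\sum_i[H(m_i)-\beta\theta m_i]+\sum_{ij\in G}\psi(m_i,m_j).
\]
The function $\psi$ is continuous and vanishes when $xy=0$. In the open square the optimal law is proportional to $e^{\beta XY+hX+h'Y}$, and $\psi+H(x)+H(y)$ has gradient $-(h,h')$ and Hessian equal to minus the inverse covariance matrix. It follows that $0<\partial_1\psi<\beta$ and $\partial_1\partial_2\psi>0$; for the latter see also \cite{sub}. Ruozzi's theorem \cite{Ruo} says that the Bethe approximation is a lower bound for any attractive binary model on any finite graph:
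\begin{equation}
\log Z\ge\max_mB_G(m).
\label{ruo}
\end{equation}

(ii) {\it Configurations of small cost are close to near maximizers.} Divide the neurons into $o(N)$ cells, which may depend on $G$, and put $\|m\|_*=N^{-1}\sum_{\rm cells}|\sum_{i\in\rm cell}m_i|$. Suppose the set $\omega$ of configurations with given cell sums has $\mu(\omega)=e^{-o(N)}$. We claim that some $m$ satisfies
\begin{equation}
\|s-m\|_*=o(1)\quad(s\in\omega),\qquad B_G(m)\ge\log Z-o(N).
\label{near}
\end{equation}
We use pinning \cite{pin}, followed by a small generic field as in \cite{Cha}.

Fix a small $\varepsilon$. Let $R$ contain each neuron independently with probability $\varepsilon$. Draw $s$ from $\mu$ and $s'$ from $\mu(\cdot|s_R)$. Hoeffding's inequality, with a union bound over the signs of the cells, gives $\|s-\varepsilon^{-1}s1_R\|_*\le\varepsilon$ except with probability $e^{-\varepsilon^4N}$. The same holds for $s'$, so $\|s-s'\|_*\le2\varepsilon$ except with probability $2e^{-\varepsilon^4N}$. Also, $\mu(s_R)<e^{-2\varepsilon N}$ has probability at most $e^{-2\varepsilon N}\E2^{|R|}\le e^{-\varepsilon N}$. Conditioning on $s\in\omega$ multiplies these probabilities by at most $e^{o(N)}$. We can therefore fix $s\in\omega$ and $R$ with
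\[
\mu(s_R)\ge e^{-2\varepsilon N},\qquad\mu\big(\|s-s'\|_*>2\varepsilon\,\big|\,s_R\big)\le e^{-\varepsilon^4N/2}.
\]
Tilt $\mu(\cdot|s_R)$ by a uniform field $h\in[0,\varepsilon^4/4]$. The variance of the number of active neurons is the derivative of its mean in $h$, so it is at most $4N/\varepsilon^4$ for some $h$. Call this measure $\nu$ and its vector of means $m$. Then $\|s-m\|_*\le2\varepsilon+o(1)$ and $\KL(\nu\|\mu)\le3\varepsilon N$. By (\ref{cost}), the claim follows on letting $\varepsilon\to0$ slowly, once we show that under $\nu$
\begin{equation}
H(\nu)-\sum_iH(s_i)+\sum_{ij\in G}I(s_i;s_j)\le o(N).
\label{ent}
\end{equation}

To prove (\ref{ent}), let $V'$ be the set of neurons of degree at most $\Delta$. Let $\Gamma$ be the left side with the last sum restricted to edges inside $V'$. The omitted terms are a negligible fraction of $N$ for large $\Delta$. Reveal the unpinned neurons of $V'$ in uniformly random order (compare \cite{AP}), and evaluate $\Gamma$ in the current conditional law. At the end $\Gamma\le0$, by subadditivity of entropy.

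Suppose that $l$ is revealed next, and write $f_i=I(s_i;s_l)$. Since $I(s_i,s_j;s_l)\ge\max(f_i,f_j)$, the expected decrease of $\Gamma$ is at most
\[
\sum_{ij\in G,\ i,j\in V'}\min(f_i,f_j)-\sum_{i\ne l}f_i .
\]
If the ball of radius $r$ about $l$ is a tree, each edge inside it is cancelled by its endpoint farther from $l$. The edges inside balls that are not trees contribute $o(N)$ over all steps. What remains is at most $\Delta\sum f_i$, summed over the $i\in V'$ at distance more than $r$ from $l$.

All covariances are nonnegative, and $\kappa_i=\sum_j\Cov(s_i,s_j)$ is a nonnegative supermartingale during the revealing. Couple the laws given $s_i=1$ and $s_i=0$ monotonically. The Markov property then gives $\Cov(s_i,s_l)\le\sum_{j\in\Sigma}\Cov(s_i,s_j)$ for any set $\Sigma$ separating $i$ from $l$, an inequality of Simon's type \cite{Sim}. Summing over $r$ spheres about $i$ gives $\Cov(s_i,s_l)\le\kappa_i/r$ for distant $l$. Further, $f_i$ is at most the squared correlation coefficient, so $f_i\le C_\Delta\Cov(s_i,s_l)^2$.

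Fix $\Lambda$. If $k$ neurons remain and $\kappa_i\le\Lambda$, the distant term $f_i$, averaged over $l$, is at most $C_\Delta\Lambda^2/(rk)$. Only the $k$ remaining neurons contribute. The probability that $\kappa_i$ ever exceeds $\Lambda$ is at most its initial value divided by $\Lambda$. From that time on, the $f_i$ have expected sum at most $\log2$, by the chain rule. Initially $\sum_i\kappa_i\le4N/\varepsilon^4$, so
\[
\Gamma\le\Delta N\Big(\frac{C_\Delta\Lambda^2}{r}+\frac{4\log2}{\varepsilon^4\Lambda}\Big)+o(N).
\]
Letting $r$, then $\Lambda$, then $\Delta$ tend to infinity proves (\ref{ent}).

(iii) {\it Large components cannot be cut cheaply.} Call a neuron {\it large} if the size of its component exceeds a cutoff that tends slowly to infinity. We claim that a set with $o(N)$ boundary edges separates only $o(nN)$ eligible pairs of large neurons.

We use sprinkling \cite{AKS}. Write $G=G_1\cup G_2$ with independent parts, where $G_2$ has connectivity $\varepsilon$. The survival probability of $\cT$ is continuous in $c_0$. So for every fixed $k$, the large neurons outside the $G_1$-components of size at least $k$ have a density that is small with $\varepsilon$. Cut these components into as many connected pieces of size at least $k$ as possible. Each piece has diameter less than $2k$. Hence our set differs by $o(N)$ neurons, within these components, from a union of pieces.

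There are at most $2^{N/k}$ such unions. If one of them separates $\varepsilon nN$ eligible pairs within the pieces, then $G_2$ contains at least $\varepsilon^2N/C$ of those pairs, except with probability $e^{-\varepsilon^2N/C}$. For large $k$ the union bound proves the claim.

(iv) {\it Maximizers on the tree.} A {\it marking} is a unimodular \cite{AL} random assignment of numbers $m_i\in[0,1]$ to the vertices of $\cT$. Its value is
\[
B(m)=\E\Big[H(m_o)-\beta\theta m_o+\tfrac12\sum_{j\sim o}\psi(m_o,m_j)\Big].
\]
A {\it rule} is a marking of the form $q(i)=q(\cT,i)$, with $q$ measurable. Let $P$ be the supremum of $B$ over rules. Rules can be approximated in $L^1$ by local functions, so (\ref{ruo}) gives $\log Z\ge NP-o(N)$.

Given a marking $m$, let $q^u$ be the $u$-quantile of the conditional law of $m_o$ given $(\cT,o)$. We have $\psi(x,y)=\int_0^x\!\int_0^y\partial_1\partial_2\psi$ with a positive integrand. So for prescribed marginals, $\E\psi(X,Y)$ is maximized by the quantile coupling and by no other. Therefore
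\begin{equation}
B(m)\le\int_0^1B(q^u)\,du\le P .
\label{quant}
\end{equation}
Suppose $B(m)=P$. Then $q^u$ is optimal for almost every $u$, and so for all $u\in(0,1)$ by left continuity. Moreover, given the tree and an edge $oj$, the pair $(m_o,m_j)$ has the law of $(q^U(o),q^U(j))$, with $U$ uniform. Every local limit of the vectors in (\ref{near}) has $B(m)=P$. In particular, optimal rules exist.

An optimal rule takes values in $(0,1)$, since $H$ has infinite slope at the endpoints and $\psi$ is Lipschitz. Its first variation gives
\begin{equation}
\log\frac{q(o)}{1-q(o)}=-\beta\theta+\sum_{j\sim o}\partial_1\psi(q(o),q(j)).
\label{EL}
\end{equation}
On a finite tree, $B_G(m)$ is the maximum of $H(\nu)+\beta\nu(W)$ over laws with means $m$. This is strictly concave, so all optimal rules agree on finite trees.

If two optimal rules $q\le q'$ agree at a vertex, then by (\ref{EL}) they agree at its neighbors, and so everywhere. Their agreement is thus an event invariant under moving the root. Local approximation turns such an event into a set with $o(N)$ boundary edges and the same statistics in most modules. By (iii), it contains almost all or almost none of the infinite trees. For any optimal $q$ and $q'$, supermodularity shows that $q\vee q'$ is optimal. Comparing it with $q$, we conclude that {\it distinct optimal rules are strictly ordered on almost every infinite tree}.

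We may therefore index the optimal rules as $q_\alpha$ by their means $\alpha$. Then $\E|q_\alpha-q_{\alpha'}|=|\alpha-\alpha'|$, and the means form a compact set $S$. On $G$ we write $q_\alpha(i)$ for a local approximation, interpolated linearly between finitely many values of $\alpha$ and refined slowly along the sequence.

Return to a marking with $B(m)=P$. On an infinite tree, $u\mapsto q^u(o)$ is constant on an open interval only if the rules $q^u$ coincide there. So the index of the rule $q^U$ is almost surely a function $\alpha(o)$ of $(\cT,o,m_o)$. It satisfies $m_o=q_{\alpha(o)}(o)$, and it takes the same value at both ends of every edge. On finite trees give it a fixed value in $S$.

Approximate this function by continuous local functions of the marked graph. For the vector $m$ of (\ref{near}) we obtain labels $\alpha(i)$ with
\[
\sum_{ij\in G}|\alpha(i)-\alpha(j)|=o(N),\qquad\sum_i|m_i-q_{\alpha(i)}(i)|=o(N).
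\]
Apply (iii) to the level sets of the labels. It shows that the labels of the large neurons in module $z$ are close, on average, to one value $\alpha_z\in S$, and that adjacent modules have close values. (If $c_0\le1$, then $S$ is a single point.) The module average of $q_\alpha$ is $\alpha+o(1)$, so we may take $\alpha_z$ to be a point of $S$ nearest to $x_z$.

Now let $s$ be a state with $\Phi\to0$. Let $g_i\in[-1,1]$ be weights that are independent of $s$ given $G$. Cut each module into boundedly many cells on which $g$ is nearly constant. There are $e^{o(N)}$ vectors of cell sums, so the class of $s$ has $\mu$-probability $e^{-o(N)}$, and (ii) applies. We have proved
\begin{equation}
\avg_z\E\Big|\frac1n\sum_{i\in z}g_i\big(s_i-q_{\alpha_z}(i)\big)\Big|\to0,\qquad\avg_{z\sim z'}\E|\alpha_z-\alpha_{z'}|\to0 .
\label{struct}
\end{equation}

(v) {\it The cavity equation.} Let $\cT\oplus\cT'$ be obtained by joining the root of an independent tree $\cT'$ to the root of $\cT$. Let $S_0$ be the set of $\alpha\in S$ for which $q=q_\alpha$ satisfies, almost surely,
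\begin{equation}
q(\cT\oplus\cT')=\frac{q(\cT)\,[1+wq(\cT')]}{1+wq(\cT)q(\cT')}.
\label{graft}
\end{equation}
The mean absolute error in (\ref{graft}) is continuous in $\alpha$, so $S_0$ is compact. We show that the $\alpha_z$ approach $S_0$ on average.

By (\ref{class}), it suffices to treat $\mu(\cdot|\omega)$, where $\omega$ prescribes deterministic values of all the $x_z$ and $\Psi(\omega)\to0$. The $\alpha_z$ are then deterministic. Write $\langle\cdot\rangle$ for averages in this measure, and $q(i)$ for $q_{\alpha_z}(i)$ when $i\in z$. Use (\ref{struct}) first with $g_i$ the sign of $\langle s_i\rangle-q(i)$, and then with $g_i=s'_i-q(i)$ for an independent replica $s'$. For a uniformly chosen eligible pair $ij$ this gives
\[
\langle s_i\rangle=q(i)+o(1),\qquad\langle s_is_j\rangle=q(i)q(j)+o(1).
\]
For the second relation, note that the average of $\langle(s_i-q(i))(s_j-q(j))\rangle^2$ over two modules is the mean product of their two replica overlaps.

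Add the synapse $ij$. As $\omega$ does not depend on the graph, the mean of $s_i$ becomes $(\langle s_i\rangle+w\langle s_is_j\rangle)/(1+w\langle s_is_j\rangle)$. The law of $(G+ij,i)$ is that of $(G,i)$ biased by the degree of $i$. So this new mean is also within $o(1)$ of $q_{\alpha_z}$ evaluated on $G+ij$. The error in (\ref{graft}) at $\alpha_z$ therefore tends to zero on average, as required. Taking the state $\mu$ shows that $S_0\ne\emptyset$.

For $\alpha\in S_0$, induction on the degree of the root turns (\ref{graft}) into (\ref{cav}), with $q_i$ the value of $q_\alpha$ on the $i$th subtree. So the law of $q_\alpha$ is a cavity solution.

Conversely, any cavity solution $\pi$ defines unimodular messages $q_{i\to j}$ on $\cT$. Place independent samples of $\pi$ at a given depth and apply (\ref{cav}); these laws are consistent as the depth grows. Put
\[
Z_i=1+e^{-\beta\theta}\prod_{j\sim i}(1+wq_{j\to i}),\qquad m_i=1-1/Z_i,\qquad L_{ij}=m_i\log(1+wq_{j\to i}).
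\]
Direct substitution gives
\[
H(m_i)-\beta\theta m_i=\log Z_i-\sum_{j\sim i}L_{ij},\qquad\psi(m_i,m_j)=L_{ij}+L_{ji}-\log(1+wq_{i\to j}q_{j\to i}).
\]
Hence $-\cF_{c_0}(\pi)=B(m)\le P$ by (\ref{quant}), with equality for the law of $q_\alpha$, $\alpha\in S_0$. Thus $S_0\subset\cA(c_0)$ and $P=-\min\cF_{c_0}$. Constant rules and the bound $\psi(x,x)\ge\beta x^2$ give part (c).

Define $\bar y_k(\alpha)=\E[(1-q_\alpha(o))1_{\deg o=k}]$. Part (b) follows from (\ref{struct}), with $g_i$ the indicator of degree $k$. By (\ref{cav}), $\bar y_k(\alpha)/\Pr(\deg o=k)$ lies between two positive constant multiples of $[\E(1+wq_\alpha)^{-1}]^k$. The base of this power is strictly decreasing in $\alpha$. Letting $k\to\infty$ in the identity of part (a) therefore gives $\min(\alpha_1,\alpha_2)=\min(\alpha_3,\alpha_4)$. Summing that identity over $k$ gives $\alpha_1+\alpha_2=\alpha_3+\alpha_4$. This completes the proof of the Proposition.

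{\it Sorting---} The passage to large scales rests on three lemmas. The first is an entropy form of the four functions theorem and its extensions \cite{AD}; for related coupling proofs see \cite{GRST}. An {\it exchange} replaces two configurations $s,s'$ by $s\vee s'$ and $s\wedge s'$. Three exchanges sort a triple.

{\bf Lemma 1.} {\it Any three laws on configurations can be coupled so that, after any fixed sequence of exchanges, the sum of their relative entropies with respect to $\mu$ is at most its initial value.}

Order the neurons and give each an independent uniform variable $U_i$. In copy $j$ set $s^j_i=1$ if $U_i\le p^j_i$, where $p^j_i$ is the conditional probability of activity given the earlier neurons of that copy. After the exchanges, the copies have the same form, with thresholds $\tilde p^j_i$ that are a permutation of the $p^j_i$ and depend only on the earlier $U$'s. Conditioning reduces entropy, so copy $j$ now has entropy at least $\sum_i\E H(\tilde p^j_i)$. Summed over $j$, this is the initial total entropy. The sum of the values of $W$ does not decrease, and (\ref{cost}) proves the lemma.

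The second lemma shows that a bound on the mean density of defects also holds in nearly every large cube. The neighbors of a block are the $3^d-1$ blocks that touch it.

{\bf Lemma 2.} {\it Let $d\ge2$, and tile the torus by blocks of side $\ell$. Attach to each block a $[0,1]$-valued function of $(G,s)$ that depends only on the block and its neighbors and commutes with block translations. Let $u$ be its average over the torus, and $u_Q$ its average over a cube $Q$. Suppose that $t\le1/\ell$, that one synapse changes $tNu$ by at most $1$, and that $\E u\le\xi+\Phi/t$ for all states. Then, for all states and every tiling by cubes of side $L<M$ made of blocks,}
\[
\avg_Q\E(u_Q-\xi)_+\le(\Phi+C/L)/t .
\]

Set the terms of the boundary blocks of each cube to zero. This changes $u_Q$ by at most $C\ell/L\le C/(Lt)$. Let $\mu_Q$ be the steady state of the subgraph on $Q$, and let $N_Q=nL^d$. Replacing $\mu$ by $\prod_Q\mu_Q$ changes every cost by at most $C/L$. Put $Y_Q=N_Q^{-1}\log\mu_Q(e^{tN_Qu_Q})$. The hypothesis, applied to the product of the correspondingly tilted measures, gives $\E Y_Q\le t\xi+C/L$. By (\ref{conc}) in $Q$, we have $\Var\,Y_Q\le C/N_Q$. So $\E(Y_Q-t\xi)_+\le C/L$. For any law $\nu$ with marginals $\nu_Q$, the variational formula for relative entropy gives
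\[
tN_Q\,\nu\big((u_Q-\xi)_+\big)\le\KL(\nu_Q\|\mu_Q)+\log2+N_Q(Y_Q-t\xi)_+ .
\]
Sum over $Q$ and use $\sum_Q\KL(\nu_Q\|\mu_Q)\le\KL(\nu\|\prod_Q\mu_Q)$. This proves the lemma.

The third lemma says that sorting concentrates domain walls. On a finite torus, call every translate of a fixed cube a {\it window}, and for $f\ge0$ define
\[
\|f\|=\Big[\avg_{\text{windows }Q}\big(\avg_Qf\big)^p\Big]^{1/p}.
\]
This norm is translation invariant and dominates the mean of $f$. Write $\nabla_v\chi=|\chi(\cdot+v)-\chi|$, and fix $\gamma=21/20$.

{\bf Lemma 3.} {\it There are absolute constants $p\in(1,\gamma)$ and $\delta,g>0$ with the following property. Let $\chi$ take values in $\{0,1\}$, with $\|\nabla_v\chi\|\le\delta$. Let $\chi_{(1)}\ge\chi_{(2)}\ge\chi_{(3)}$ be the pointwise sorting of three independent uniform translates of $\chi$. Then}
\[
\tfrac13\sum_j\E\|\nabla_v\chi_{(j)}\|^\gamma\ge(1+2g)^\gamma\,\|\nabla_v\chi\|^\gamma .
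\]

Let $r_0$ and $r_1$ be the densities of the sites $z$ where $\chi(z)$ and $\chi(z+v)$ are both $0$ and both $1$. Then $r_0+r_1\ge1-\delta$. Suppose one copy changes between $z$ and $z+v$, while the other two do not and exactly $j-1$ of them equal $1$. Then $\chi_{(j)}$ changes. Given the first copy, the other two behave in this way with probability $w_j$, where
\[
(w_1,w_2,w_3)=(r_0^2,\,2r_0r_1,\,r_1^2).
\]
The events for the three choices of the changing copy are disjoint. Superadditivity of $x^p$ and Jensen's inequality in each window give $\E\|\nabla_v\chi_{(j)}\|^p\ge3w_j^p\|\nabla_v\chi\|^p$. As $\gamma>p$, the left side in the lemma is at least $3^{\gamma/p-1}\sum_jw_j^\gamma\,\|\nabla_v\chi\|^\gamma$.

When $p=1$ and $r_0+r_1=1$, the prefactor exceeds $1$. Indeed, $(w_j)$ is then a probability vector, and it is never uniform because $w_2^2=4w_1w_3$. Compactness and continuity now supply $p$, $\delta$ and $g$.

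{\it From modules to all scales---} Let $d\ge3$, assume (\ref{gap}), and fix $c_0\in[c_1,c_2]$. Give module $z$ the {\it color} $1$ if $x_z>(a+b)/2$, and $0$ otherwise.

An exchange preserves the sum of the two vectors $y(z)$. The compact set $S_0$ avoids $(a,b)$. By part (a) of the Proposition, there is therefore $0<\epsilon_0\le\min(\epsilon/3,(b-a)/4)$ with the following property:
\begin{quote}
If $\delta_z<\epsilon_0$ in each of $s$, $s'$, $s\vee s'$ and $s\wedge s'$, then the exchange sorts the two colors of $z$.
\end{quote}
Put $\phi_z=\min(1,\delta_z/\epsilon_0)$ and $\phi=\avg_z\phi_z$. Let $\xi_0>0$. By part (b) of the Proposition, there is $0<t_0\le\epsilon_0/4$ such that
\begin{equation}
3^d\,\E\phi\le\xi_0^2+\Phi/t_0
\label{base}
\end{equation}
for all large $n$, all $c$ in a neighborhood of $c_0$, all $M$ and all states. One synapse changes $t_0N\phi$ by at most $1$.

Set $\ell_0=1$ and $\eta_0=0$, and define $\ell_k=2^{\lceil h(5/4)^k\rceil}$ for $k\ge1$. Put
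\[
\xi_k=2^{-k}\xi_0,\qquad t_{k+1}=t_k\xi_k^4\Big(\frac{4\ell_{k+1}}{\ell_k}\Big)^{-11/10},\qquad\eta_{k+1}=\eta_k+A'\xi_k^{1-1/p}.
\]
The constant $A'$, and a constant $A\ge1$ used below, depend only on $d,\theta,T,c_2$. We choose $\xi_0$ small in terms of these constants and $\epsilon$. In particular we require $\xi_0\le\min(g,1/20,\epsilon/3)$ and $\sup_k\eta_k\le\min(1/10,\epsilon/3)$. This fixes $t_0$.

We have $e^{-C_0(k+1)^2}\le t_k\ell_k^{11/10}\le1$, where $C_0$ does not depend on $h$ or $n$. So we can choose first $h$ and then $n$ so large that, for all $k$,
\begin{equation}
\frac1{\ell_{k+1}}\le t_k\xi_k^2,\qquad e_k:=C(n\ell_k^d)^{-1/2}\le\frac{\xi_kt_{k+1}}4 .
\label{scales}
\end{equation}
The first inequality uses $5/4>11/10$. The second uses $d/2>(5/4)(11/10)$. It is the Imry--Ma condition, and it is the only place where $d\ge3$ is needed.

Tile the torus by blocks of side $\ell_k$. The color $\chi$ of a block is the majority color of its modules, with ties counted as $0$. A block is {\it pure} if at most a fraction $\eta_k$ of its modules have the other color. It is {\it bad} unless it and all its neighbors are pure and have the same color. Let $u_k$ be the fraction of bad blocks. We prove by induction that, for $M\ge16\ell_k$ and all states,
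\begin{equation}
\E u_k\le\xi_k+\Phi/t_k .
\label{ind}
\end{equation}
For $k=0$ this follows from (\ref{base}), since $u_0\le3^d\phi$.

Assume (\ref{ind}) for $k$. Drop the index $k$ from $\ell,\xi,t,\eta,e$, and put $K=\ell_{k+1}/\ell$. Use the norm of Lemma 3 on the torus of blocks, with windows of side $K$. A {\it pattern} $\omega$ is a nonempty set of configurations obtained by prescribing the color of every block and whether it is pure. The cost $\Psi(\omega)$ is invariant under block translations. There are at most $4^{N/(n\ell^d)}$ patterns, so (\ref{class}) gives, for every state,
\begin{equation}
\E\Psi(\omega(s))\le\Phi+e .
\label{pat}
\end{equation}
The induction step has three parts.

(i) {\it Defects are evenly spread.} Apply Lemma 2 to the bad blocks in the state $\mu(\cdot|\omega)$, and average over the tilings by windows. If $\Psi(\omega)\le t\xi^2$, then (\ref{scales}) gives $\avg_Q(u_Q-\xi)_+\le C\xi^2$. Since $p<2$,
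\begin{equation}
\Psi(\omega)\le t\xi^2\quad\Longrightarrow\quad\|1_{\rm bad}\|\le C\xi .
\label{spread}
\end{equation}
Call a block {\it faulty} if the average of $\phi_z$ over it exceeds $1/90$. In a state with $\Phi\le3t\xi^2$, the expected fraction of faulty blocks is at most $C\xi^2$. For $k=0$ this follows from (\ref{base}) and Markov's inequality. For $k\ge1$, apply Lemma 2 to (\ref{base}), with cubes of side $\ell$, and use $1/\ell\le4t_0\xi^2$.

(ii) {\it Large domains are costly.} Define
\[
D_r(\omega)=\max_{|v|_\infty\le r}\|\nabla_v\chi\|,\qquad\lambda_r=t\xi^2r^{-11/10}.
\]
Note that $D_r\le1$ and $D_{2r}\le2D_r$. We claim that for all patterns and $r=1,2,4,\dots,4K$,
\begin{equation}
\Psi(\omega)\ge\lambda_r\big[D_r(\omega)^\gamma-(A\xi)^\gamma\big].
\label{tension}
\end{equation}
For $r=1$ and large $A$ this follows from (\ref{spread}), because $D_1\le\|1_{\rm bad}\|$.

Suppose that (\ref{tension}) holds for $r$ and fails for $2r$. Let $\omega$ minimize $\Psi-\lambda_{2r}D_{2r}^\gamma$ over all patterns, and put $D=D_{2r}(\omega)$. Then $D>A\xi$ and $\Psi(\omega)<\lambda_{2r}D^\gamma\le t\xi^2$. Inserting $D_r\ge D/2$ in (\ref{tension}) gives
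\[
(2^{-\gamma}-2^{-11/10})D^\gamma\le(A\xi)^\gamma .
\]
So $D\le\delta$ if $\xi_0$ is small, and Lemma 3 applies.

Take three independent uniform block translates $\omega_j$ of $\omega$, independent of $G$. Couple the measures $\mu(\cdot|\omega_j)$ by Lemma 1, and sort the triple by three exchanges. Nine configurations occur in all, and each is a state of cost at most $3\Psi(\omega)$. The three outputs have total cost at most $3\Psi(\omega)$. Here we used that averaging over the translates can only lower a cost. By (\ref{pat}), the output patterns $\omega'_j$ satisfy
\begin{equation}
\tfrac13\sum_j\E\Psi(\omega'_j)\le\Psi(\omega)+e .
\label{cheap}
\end{equation}

Let $X$ be the set of blocks that are impure in one of the inputs or faulty in one of the nine configurations. In any other block, a fraction at least $1-3\eta-1/10>1/2$ of the modules carry the three input block colors and have them sorted correctly. So outside $X$ the output colors are the sorted input colors. By (i) and the bound $\|1_Y\|^\gamma\le\avg1_Y$, applied to the set $Y$ of faulty blocks, we have $(\E\|1_X\|^\gamma)^{1/\gamma}\le C\xi$. Lemma 3, for the vector $v$ that attains $D$, and Minkowski's inequality now give
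\begin{equation}
\Big[\tfrac13\sum_j\E D_{2r}(\omega'_j)^\gamma\Big]^{1/\gamma}\ge(1+2g)D-C\xi\ge(1+g)D,
\label{rough}
\end{equation}
provided that $A\ge C/g$.

By (\ref{cheap}) and (\ref{rough}), the mean of $\Psi-\lambda_{2r}D_{2r}^\gamma$ over the outputs is at most its minimum plus $e-g\lambda_{2r}D^\gamma$. But $g\lambda_{2r}D^\gamma>g\lambda_{4K}\xi^2=gt_{k+1}\ge e$. This contradiction proves (\ref{tension}).

(iii) {\it The next scale.} Suppose that $\Psi(\omega)\le t_{k+1}=\lambda_{4K}\xi^2$. Then $D_{4K}\le2A\xi$ by (\ref{tension}), and (\ref{spread}) applies. For a block $Q$ of side $\ell_{k+1}$, let $Q^+$ be its union with its neighbors. Let $f(Q)$ be the fraction of the $\ell$-blocks in $Q^+$ that are impure or have the color that is in the minority there.

The minority fraction is at most the probability that two random blocks of $Q^+$ have different colors. Therefore
\[
f(Q)\le\avg_{Q^+}1_{\rm bad}+C\avg_{|v|_\infty\le3K}\ \avg_{Q^+}\nabla_v\chi .
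\]
An average of a nonnegative function over $Q^+$ is at most $C$ times the mean of its averages over the windows meeting $Q^+$. It follows that $[\avg_Qf(Q)^p]^{1/p}\le CA\xi$.

The block $Q$ is not bad at level $k+1$ if $f(Q)\le3^{-d}(\eta_{k+1}-\eta_k)$. Markov's inequality therefore gives $u_{k+1}\le(CA/A')^p\xi\le\xi/4$, for a large enough $A'$. Thus every configuration satisfies $u_{k+1}\le\xi/4+\Psi(\omega(s))/t_{k+1}$. Taking expectations and using (\ref{pat}) and (\ref{scales}) proves (\ref{ind}) for $k+1$.

{\it The infinite network---} Both $x^-$ and $x^+$ are nondecreasing in $c$. As monotone limits of continuous functions, $x^-$ is left continuous and $x^+$ is right continuous. We first show that they agree for almost every $c$ in any dimension, and for every $c$ when $d\le2$. The argument follows \cite{AW,APel}.

For an eligible pair put $g_{ij}=1_{J_{ij}=0}\,(\mu^+-\mu^-)(s_is_j)\ge0$. Let $\bar g$ be the expected sum of the $g_{ij}$ per module. A neuron's conditional firing probability is at least $(1+e^{\beta\theta})^{-1}$, and it is strictly increasing in each neighbor. Hence
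\[
(\mu^+-\mu^-)(s_is_j)\ge(1+e^{\beta\theta})^{-1}(\mu^+-\mu^-)(s_i),
\]
and a positive difference at $i$ spreads to the whole component of $i$. Almost surely every component contains a neuron that lacks an eligible synapse. So $\bar g=0$ implies $x^+=x^-$.

Let $Z^\pm$ be the partition functions of a box of side $L$ with the two boundary conditions. Then $0\le\log(Z^+/Z^-)\le C_nL^{d-1}$. Adding a synapse never lowers this quantity, and adding $ij$ inside the box raises it by at least $(1-e^{-\beta})g_{ij}$. Differentiating its mean in $\rho$ and letting $L\to\infty$ gives $\int\bar g\,d\rho=0$. Thus $x^+=x^-$ almost everywhere, and so
\begin{equation}
x^+(c)\le x^-(c')\qquad(c<c').
\label{order}
\end{equation}

Next fix $\rho$, and raise it to $\rho+uL^{-d/2}$ inside the box only, where $0\le u\le U$. The new law of the wiring has a density that is bounded in $L^2$, uniformly in $L$. So the ergodic theorem $L^{-d}\sum g_{ij}\to\bar g$ remains valid in probability. Integrating over $u$ gives
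\[
(1-e^{-\beta})\,UL^{d/2}\,(\bar g-o(1))\le C_nL^{d-1}.
\]
For $d\le2$ this forces $\bar g=0$, since $U$ is arbitrary. Part (b) of the Theorem follows.

Now let $d\ge3$. Cut the torus open and attach independent synapses to an active, or inactive, exterior. The steady state of this box is a state of cost at most $C/M$. As $M\to\infty$, its spatially averaged local statistics converge to those of $\mu^\pm$. By (\ref{base}) and (\ref{ind}), under $\mu^\pm$ and the wiring we have $\E\phi_z\le\xi_0^2$, and a block of side $\ell_k$ is pure with probability at least $1-\xi_k$.

The fraction of modules of color $1$ in a large block converges in probability to its mean $f^\pm$. Indeed, under $\mu^+$ it is stochastically dominated by the fraction obtained after cutting the block into boxes of side $R$ with active boundaries. The latter obeys the law of large numbers, with a limit that tends to $f^+$ as $R\to\infty$. Upward deviations are thus negligible, and since the mean is $f^+$, so are downward ones. The case of $\mu^-$ is the same.

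Letting $k\to\infty$, we find that $f^\pm\le\epsilon/3$ or $f^\pm\ge1-\epsilon/3$. When $\phi_z<1$, the activity $x_z$ is within $\epsilon/3$ of $S_0$. Therefore
\[
x^\pm(c)\notin(a+\epsilon,\,b-\epsilon).
\]
Finitely many neighborhoods of points $c_0$ cover $[c_1,c_2]$, so for large $n$ this holds on the whole interval. By (\ref{gap}) and (\ref{base}), we also have $x^+(c_1)\le a+\epsilon$ and $x^-(c_2)\ge b-\epsilon$. Let $c_*=\inf\{c:x^+(c)\ge b-\epsilon\}$. The one-sided continuity of $x^\pm$ and (\ref{order}) give part (a) of the Theorem.

{\it Jumps of the mean field theory---} It remains to prove part (c).

(a) Let $\theta>1$ and $\beta\to\infty$. Take $c_2=4\theta$, and choose $\lambda>0$ with $4c_2e^{-\lambda(\theta-1)}\le1$. For a cavity solution with $c\le c_2$, put $Y=\beta^{-1}\log(1+wq)\in[0,1]$. Let $\Sigma$ be the sum of the corresponding variables of the $k$ inputs. By (\ref{cav}), $Y\le(\Sigma+1-\theta)_++\beta^{-1}\log2$. Hence $V=\E e^{\lambda Y}-1$ satisfies
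\[
V\le e^{-\lambda(\theta-1)}(e^{cV}-1)+O(1/\beta).
\]
If $V\le1/c_2$, the first term on the right is at most $V/2$, so $V=O(1/\beta)$. Then $\E\Sigma=O(1/\beta)$, the activity is $O(1/\beta)$, and $-\cF_c\le\log2+\beta\E\Sigma=O(1)$. Call such a solution {\it low}.

A neuron has no inputs with probability $e^{-c}$, so $V\le ce^\lambda+O(1/\beta)$. Thus every solution is low at some small $c_1=c_1(\theta)$. At $c_2$, part (c) of the Proposition with $x=1$ gives $-\min\cF_{c_2}\ge\beta\theta$, so no solution of least free energy is low.

Finally, suppose that $c\ge c_1$ and $V>1/c_2$. Then $\E Y\ge2\zeta$ for some $\zeta=\zeta(\theta)>0$, so $\Pr(Y\ge\zeta)\ge\zeta$. The number of inputs with $Y\ge\zeta$ is Poisson with mean at least $c_1\zeta$. Since $q\ge1/2$ when $\Sigma\ge\theta$, the activity is at least some $b(\theta)>0$. This proves (\ref{gap}).

(b) Let $T=\tau\theta$ and $c=u\theta$, with $1\le u\le3$ and $\theta\to\infty$. Put $j=\beta\theta=2/\tau>2$. For a solution with activity $x$, the sum $\sum_i\log(1+wq_i)$ has mean $ujx+o(1)$ and variance $o(1)$, uniformly. So $x=(1+e^{-j(ux-1)})^{-1}+o(1)$, and
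\[
-\cF_c=f_u(x)+o(1),\qquad f_u(x)=H(x)-jx(1-x)+j(u-2)x^2/2 .
\]
By part (c) of the Proposition, the solutions of least free energy asymptotically maximize $f_u$. The maximizers of $f_2$ are $(1\pm m)/2$, where $m=\tanh(m/\tau)>0$. The last term of $f_u$ forces all maximizers to be at most $(1-m)/2$ for $u<2$, and at least $(1+m)/2$ for $u>2$. This gives (\ref{gap}) with $c_1=\theta$ and $c_2=3\theta$, and completes the proof of the Theorem.

Is the first order transition a matter of topology, as proposed in Ref.~\cite{Bar}? For symmetric excitatory networks it is, but the local topology does not decide it. As $n$ grows, our networks look locally like the same random tree in every dimension, and they share one cavity theory. When that theory has a gap and $n$ is large, a three dimensional network has a range of activities that neither $\mu^-$ nor $\mu^+$ attains at any connectivity. A two dimensional sheet passes through all of them.

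Several questions remain open. The proof gives no explicit bound on $n$. We have verified (\ref{gap}) only in the two regimes of part (c); for $\theta=2$ at intermediate temperatures it is a question about the single equation (\ref{cav}). We have not treated synchronous updating. Inhibitory neurons destroy the monotonicity behind Lemma 1, and asymmetric synapses remove the free energy itself, so those cases will need other methods.

\end{document}
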